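\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lam}{\underline{\lambda}}
\newcommand{\lamE}{\underline{\lambda}_{\mathrm{Exp}}}
\newcommand{\pol}{\underline{\pi}}
\newcommand{\cnt}{\underline{m}}
\newcommand{\KL}[2]{\mathcal{D}_{KL}(#1\Vert #2)}

\title{On a Short Proof of Asymptotic Optimality in Cost-Aware
Sequential Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Cost-Aware (CA) sequential hypothesis testing, a decision-maker pays
for sensing actions until it can name the true hypothesis with average
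error at most $\delta$. Vershinin, Cohen, and Gurewitz showed that the
optimal expected cost is asymptotic to $\log(1/\delta)$ divided by the
best ratio of expected information to expected cost, and that two
procedures, CA-Chernoff and CA-NJ1, attain it. We give a short,
self-contained proof. Every upper bound follows from one counting lemma,
which is proved by a tangent-line inequality and a telescoping sum. The
proof uses no law of large numbers, concentration inequality, or
overshoot estimate, and it does not involve the time at which the
maximum-likelihood estimate settles. It requires only finite
Kullback-Leibler divergences, and its bounds are explicit for every
$\delta$.
\end{abstract}

\section{Introduction}
In Sequential Hypothesis Testing (SHT), a Decision-Maker (DM) gathers
samples until one of several hypotheses is sufficiently well supported.
The subject began with Wald's Sequential Probability Ratio Test (SPRT)
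\cite{Wald}, which was later extended to the Multihypothesis SPRT (MSPRT)
\cite{Armitage,BV}. Chernoff \cite{Chernoff} let the DM choose the
experiment behind each sample. His scheme draws the next action from the
distribution best suited to confirming the currently most likely
hypothesis. He proved its asymptotic optimality when every action
separates every pair of hypotheses. That condition was removed by adding
sparse forced exploration in \cite{NAV}, and by adding an exploration
phase in Policy~1 of \cite{NJ}, known as NJ1.

When actions have different prices, the relevant rate is expected
information divided by expected cost. Nitinawarat and Veeravalli
\cite[Theorem~5.1]{NV} obtained this rate for finite alphabets, using
forced exploration. Vershinin, Cohen, and Gurewitz \cite{VCG} treat
general samples whose Log-Likelihood Ratios (LLRs) have finite second
moments. Their main result has three parts. Theorem~1 of \cite{VCG} gives
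the cost of the MSPRT under a fixed action distribution, and comes with a
converse for all strategies. Theorems~2 and~3 state that the Cost-Aware
(CA) versions of the Chernoff scheme and of NJ1 attain the best such
cost.

The converse has a well-known short proof by change of measure
\cite{Wald,KCG}, so the difficulty lies in achievability. The standard
argument, due to Chernoff, has two stages. One first bounds the tail of
the last time at which the most likely hypothesis is wrong, and then
shows that the LLRs concentrate around their drifts. This pattern is
followed in \cite{NJ} and in recent finite-sample analyses
\cite{MTN,LNXR}. The proof in \cite{VCG} combines a sample-size estimate
from \cite{VCG2}, a martingale strong law, the law of the iterated
logarithm, Lorden's overshoot inequality, and an exponential bound on
that last time. CA-NJ1 then requires a further argument.

We replace all of these steps by a single estimate. It bounds how often
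an action distribution can be used while wrong hypotheses that it
separates from the truth are still plausible. The paper provides the
following:
\begin{itemize}
\item \textbf{One counting lemma.} Lemma~\ref{lem:count} holds for every
strategy, and the timesteps it counts need not be consecutive. Correctly
guided, misguided, and exploratory timesteps correspond to three choices
of its parameters.
\item \textbf{The full result under weaker assumptions.} Our
Theorems~\ref{thm:oracle}--\ref{thm:nj} contain Theorems~1--3 of
\cite{VCG}, for the same procedures and without the second-moment
assumption.
\item \textbf{The order of the remainder.} With that assumption, the
same bound gives a remainder of order $\sqrt{\log(1/\delta)}$, which
cannot be improved for these procedures in general
(Propositions~\ref{prop:rate} and~\ref{prop:example}). This part is not
needed for the theorems.
\end{itemize}

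The ingredients of Lemma~\ref{lem:count} are known. Fractional moments of
likelihood ratios appear in \cite{Chernoff} and in the appendix of
\cite{VCG}, and they are used for lower bounds under adaptive sampling in
\cite{Bals}. Summing Hellinger distances by telescoping square roots of
likelihood ratios is a technique from Bayesian consistency \cite{Walker}.
The logarithmic rescaling of a potential comes from multiplicative drift
analysis \cite{DJW,Lengler}. Our contribution is to combine these into a
count that yields the whole achievability proof; we know of no earlier
proof along these lines. We claim no novelty for the converse.

\section{System Model}
\subsection{Notation}
Vectors are underlined, and $\one_B$ is the indicator of an event $B$.
We write $\KL{f}{g}$ for the Kullback-Leibler Divergence (KLD).
Logarithms are natural; the ratios in the theorems do not depend on the
base. Probability and expectation under hypothesis $i$ are $\Prob_i$ and
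$\E_i$. Throughout, $\delta\in(0,1)$, and asymptotic notation refers to
$\delta\to0$ with the model fixed.

\subsection{Model}
The hypotheses $\Hyp=\{0,\dots,H-1\}$, $H\ge2$, have a uniform prior, and
the action set $\mathcal{A}$ is finite. Under hypothesis $i$, action $a$
returns a sample with known density $f_i^a$. It also incurs a cost
$C_a\ge0$ with mean $c_a$, whose law does not depend on $i$. Given the
action, the sample and the cost are independent of each other and of the
past. Fixed costs are the case $C_a=c_a$. We assume:
\begin{enumerate}[label=(A\arabic*)]
\item (Validity) For all $i\ne j$, the laws $f_i^a$ and $f_j^a$ differ
for some $a$.
\item (Finite KLDs) $\KL{f_i^a}{f_j^a}<\infty$ for all $i,j,a$.
\item (Positive Costs) $0<c_a<\infty$ for all $a$.
\end{enumerate}
By (A2), the laws associated with one action have the same null sets.

Let $\F_n$ be the information held by the DM after $n$ samples, including
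any randomization used so far. A strategy draws $A_{n+1}$ from an
$\F_n$-measurable distribution $\pol_n$ and observes $X_{n+1}$; we call
this timestep $n$. At a stopping time $N$, it makes an $\F_N$-measurable
decision $\hat\theta$. So that all processes are defined for all $n$, we
let sampling continue after $N$ with a fixed action, free of charge. The
average error probability is
\[
p_e\triangleq\frac1H\sum_{i\in\Hyp}\Prob_i(N<\infty,\ \hat\theta\ne i).
\]

For a nonnegative vector $\lam=(\lambda_a)_{a\in\mathcal{A}}$, put
\begin{gather*}
D_{ij}(\lam)\triangleq\sum_a\lambda_a\KL{f_i^a}{f_j^a},\\
I_i(\lam)\triangleq\min_{j\ne i}D_{ij}(\lam),\qquad
c(\lam)\triangleq\sum_a\lambda_ac_a .
\end{gather*}
Let $R_i$ be the maximum of $I_i(\lam)/c(\lam)$ over action
distributions, and fix a maximizer $\lam_i$. The maximum exists by
compactness. It is positive, as the uniform distribution and (A1) show.

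From now on, $\theta$ denotes the true hypothesis. Conditioning each cost
on the past, the expected total cost is
\begin{equation}\label{eq:cost}
\Cost_\theta\triangleq\E_\theta\Big[\sum_{n=1}^NC_{A_n}\Big]
=\E_\theta\Big[\sum_{0\le n<N}c(\pol_n)\Big].
\end{equation}
The problem is to minimize $\frac1H\sum_\theta\Cost_\theta$ subject to
$p_e\le\delta$.

Let $\rho_n(i)$ be the posterior probability of $i$ given $\F_n$. The
rules of the strategy and the laws of the costs do not depend on the
hypothesis, so the density of $\Prob_j$ with respect to $\Prob_\theta$ on
$\F_n$ is
\[
Z_{n,j}\triangleq\prod_{t=1}^n
\frac{f_j^{A_t}(X_t)}{f_\theta^{A_t}(X_t)}
=\frac{\rho_n(j)}{\rho_n(\theta)} .
\]
In particular,
\begin{equation}\label{eq:odds}
\sum_{j\ne\theta}Z_{n,j}\ge1-\rho_n(\theta).
\end{equation}

The \emph{MSPRT} stops as soon as $\max_i\rho_n(i)\ge1-\delta$ and
declares a maximizer. However the actions are chosen, it satisfies
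\begin{equation}\label{eq:error}
p_e=\E\big[\one_{\{N<\infty\}}\big(1-\rho_N(\hat\theta)\big)\big]
\le\delta,
\end{equation}
where $\E$ also averages over the prior.

\section{Bounds on the Expected Total Cost}
We measure separation by a fractional version of the KLD. For
$s\in(0,1)$, let
\[
D^{(s)}_{\theta j}(\lam)\triangleq\sum_a\lambda_a\int f_\theta^a\,
\frac{1-(f_j^a/f_\theta^a)^s}{s},
\]
and let $I_\theta^{(s)}(\lam)\triangleq
\min_{j\ne\theta}D^{(s)}_{\theta j}(\lam)$. We need two properties.

First, $z^s$ is convex in $s$ for $z>0$. Hence, as $s$ decreases from $1$
to $0$, the quotient $(1-z^s)/s$ increases from $1-z$ to $-\ln z$. For
$z=f_j^a/f_\theta^a$, the function $1-z$ has mean zero under
$f_\theta^a$. Monotone convergence therefore gives
\begin{equation}\label{eq:limit}
0\le D^{(s)}_{\theta j}(\lam)\uparrow D_{\theta j}(\lam)
\quad\text{as }s\downarrow0 .
\end{equation}
Second, at $s=1/2$ we obtain the symmetric expression
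\begin{equation}\label{eq:hell}
D^{(1/2)}_{\theta j}(\lam)=\sum_a\lambda_a
\int\Big(\sqrt{f_\theta^a}-\sqrt{f_j^a}\Big)^2,
\end{equation}
which is positive whenever $D_{\theta j}(\lam)>0$ or
$D_{j\theta}(\lam)>0$.

\begin{lemma}[Counting]\label{lem:count}
Fix an action distribution $\lam$, a nonempty set
$J\subseteq\Hyp\setminus\{\theta\}$, $\epsilon\in(0,1]$, and $s\in(0,1)$.
Suppose that $d\triangleq\min_{j\in J}D^{(s)}_{\theta j}(\lam)>0$. Under
any strategy, the number $K$ of timesteps $n\ge0$ at which
\[
B_n\triangleq\Big\{\pol_n=\lam\ \text{ and }
\sum_{j\in J}Z_{n,j}\ge\epsilon\Big\}
\]
occurs satisfies
\[
\E_\theta[K]\le\frac{\ln(1/\epsilon)+(1+\ln|J|)/s}{d}.
\]
\end{lemma}
\begin{IEEEproof}
Let $V_n\triangleq\sum_{j\in J}(Z_{n,j}/\epsilon)^s$. On $B_n$ we have
$V_n\ge1$, because $x\mapsto x^s$ is subadditive. By the definition of
$D^{(s)}_{\theta j}$ and its nonnegativity,
\begin{align*}
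\E_\theta[V_{n+1}-V_n\mid\F_n]
&=-s\sum_{j\in J}(Z_{n,j}/\epsilon)^sD^{(s)}_{\theta j}(\pol_n)\\
&\le-sd\,V_n\one_{B_n}.
\end{align*}
Let $g(v)=v$ for $0\le v\le1$, and $g(v)=1+\ln v$ for $v\ge1$. This
function is nonnegative, increasing, concave, and differentiable, with
$vg'(v)=1$ for $v\ge1$. Bounding $g$ by its tangent at $V_n$ yields
\begin{align*}
\E_\theta[g(V_{n+1})\mid\F_n]
&\le g(V_n)-sd\,V_ng'(V_n)\one_{B_n}\\
&=g(V_n)-sd\,\one_{B_n}.
\end{align*}
Take expectations and sum over $n$. Since $g\ge0$,
\[
sd\,\E_\theta[K]\le g(V_0)=1+\ln|J|+s\ln(1/\epsilon),
\]
which is the claim.
\end{IEEEproof}
\textit{Remark:} Each feature of this proof replaces a step of the usual
one. Summing over $J$ treats all alternatives at once, so the minimum of
the LLRs need not be shown to concentrate. The potential $g(V_n)$ is
bounded below, so no overshoot arises. Its expectation cannot increase at
the uncounted timesteps, so the strategy need not be shown to settle.

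The first application gives the leading term of every upper bound below.

\begin{corollary}\label{cor:main}
Let $\lam$ be an action distribution with $I_\theta(\lam)>0$. For any
strategy stopped by the MSPRT, the number $N(\lam)$ of timesteps $n<N$
with $\pol_n=\lam$ satisfies
\[
\E_\theta[N(\lam)]\le(1+o(1))\frac{\ln(1/\delta)}{I_\theta(\lam)} .
\]
\end{corollary}
\begin{IEEEproof}
For $n<N$ we have $\rho_n(\theta)<1-\delta$, so
$\sum_{j\ne\theta}Z_{n,j}>\delta$ by Eq.~\eqref{eq:odds}. By
Eq.~\eqref{eq:limit}, $I^{(s)}_\theta(\lam)>0$ for all small $s$. For
such $s$, Lemma~\ref{lem:count} with $J=\Hyp\setminus\{\theta\}$ and
$\epsilon=\delta$ gives
\begin{equation}\label{eq:explicit}
\E_\theta[N(\lam)]\le
\frac{\ln(1/\delta)+(1+\ln H)/s}{I^{(s)}_\theta(\lam)} .
\end{equation}
Divide by $\ln(1/\delta)$, let $\delta\to0$, and then let
$s\downarrow0$.
\end{IEEEproof}

The matching lower bound is the classic change of measure (cf.
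\cite{Wald} and \cite[Lemma~1]{KCG}), which we prove for completeness.
Put
\[
b(\delta)\triangleq(1-H\delta)\ln(1/\delta)-\ln(H+1),
\]
so that $b(\delta)=\ln(1/\delta)-O(1)$.

\begin{lemma}[Change of Measure]\label{lem:converse}
Consider a strategy with $p_e\le\delta$ and $\Cost_\theta<\infty$. Let
$m_a$ be the expected number of occurrences of $a$ among
$A_1,\dots,A_N$ under $\Prob_\theta$. Then $I_\theta(\cnt)\ge b(\delta)$.
\end{lemma}
\begin{IEEEproof}
Fix $j\ne\theta$. By (A3), $\E_\theta[N]<\infty$, and by (A2), the LLR of
one sample is integrable. We may thus take expectations term by term,
conditioning each term on the past and on its action:
\[
\E_\theta[-\ln Z_{N,j}]=D_{\theta j}(\cnt).
\]
Let $G\triangleq\{N<\infty,\ \hat\theta=\theta\}$. The error constraint
gives $\Prob_\theta(G)\ge1-H\delta$ and $\Prob_j(G)\le H\delta$. Put
$W\triangleq Z_{N,j}\,\delta^{-\one_G}$. Changing measure on each event
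$\{N=n\}$ shows that $\E_\theta[W]\le\Prob_j(G)/\delta+1\le H+1$. By
Jensen's inequality,
\[
\Prob_\theta(G)\ln(1/\delta)-D_{\theta j}(\cnt)
=\E_\theta[\ln W]\le\ln(H+1).
\]
Hence $D_{\theta j}(\cnt)\ge b(\delta)$ for every $j\ne\theta$.
\end{IEEEproof}

\begin{theorem}\label{thm:oracle}
For every $\theta\in\Hyp$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every strategy with $p_e\le\delta$ has
$\Cost_\theta\ge b(\delta)/R_\theta$.
\item The MSPRT with actions drawn from a fixed distribution $\lam$ has
$p_e\le\delta$ and
\[
\Cost_\theta=(1+o(1))\frac{\ln(1/\delta)}{I_\theta(\lam)/c(\lam)} .
\]
If $I_\theta(\lam)=0$, this means that $\Cost_\theta=\infty$ for small
$\delta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) We may assume $\Cost_\theta<\infty$. Then $\Cost_\theta=c(\cnt)$.
Since $I_\theta$ and $c$ are homogeneous, Lemma~\ref{lem:converse} gives
$b(\delta)\le I_\theta(\cnt)\le R_\theta\,c(\cnt)$.

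(ii) The error bound is Eq.~\eqref{eq:error}. Here
$\Cost_\theta=c(\lam)\E_\theta[N]$. If this is finite, then
$\cnt=\E_\theta[N]\lam$, and Lemma~\ref{lem:converse} reads
$\E_\theta[N]I_\theta(\lam)\ge b(\delta)$. This proves the lower bound,
including the case $I_\theta(\lam)=0$. The upper bound is
Corollary~\ref{cor:main}, as $N=N(\lam)$.
\end{IEEEproof}
\textit{Remark:} Part (ii) also holds, with error $O(\delta)$, for the
pairwise form of the MSPRT \cite{Armitage}, which stops when one
hypothesis has LLR at least $\gamma=\ln(1/\delta)+O(1)$ against all
others. Take $\epsilon=e^{-\gamma}$ in Lemma~\ref{lem:count}. The identity
in Eq.~\eqref{eq:error} gives $p_e\le He^{-\gamma}$, so
Lemma~\ref{lem:converse} applies with $He^{-\gamma}$ in place of
$\delta$.

The constant in part (ii) is smallest at $\lam=\lam_\theta$, which is the
design principle of \cite{VCG}. This choice requires knowing $\theta$ and
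is called the \emph{oracle}. In \cite{VCG}, a procedure is
\emph{asymptotically optimal} if $p_e\le\delta$, its expected cost is
$O(\ln(1/\delta))$, and the ratio of that cost to the oracle's tends to
one. By Eq.~\eqref{eq:error} and Theorem~\ref{thm:oracle}, a procedure
stopped by the MSPRT has all three properties, under each hypothesis and
on average, as soon as
\begin{equation}\label{eq:goal}
\Cost_\theta\le(1+o(1))\frac{\ln(1/\delta)}{R_\theta}
\quad\text{for every }\theta\in\Hyp .
\end{equation}

\section{Optimality of the Adapted Algorithms}
Both procedures stop by the MSPRT. We verify Eq.~\eqref{eq:goal} by
applying Lemma~\ref{lem:count} to the timesteps at which they depart from
the oracle.

\subsection{The CA-Chernoff Scheme}
At timestep $n$, CA-Chernoff selects a hypothesis $i_n^*$ that maximizes
$\rho_n$, with any tie-breaking rule, and sets $\pol_n=\lam_{i_n^*}$. We
say that $i_n^*$ \emph{guides} the timestep.

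\begin{theorem}\label{thm:ch}
CA-Chernoff satisfies Eq.~\eqref{eq:goal} and is therefore asymptotically
optimal.
\end{theorem}
\begin{IEEEproof}
Let $K_j$ be the number of timesteps $n<N$ guided by $j\ne\theta$. At each
of them, $\pol_n=\lam_j$ and $Z_{n,j}\ge1$. Moreover,
$D_{j\theta}(\lam_j)\ge I_j(\lam_j)>0$, so
$D^{(1/2)}_{\theta j}(\lam_j)>0$ by Eq.~\eqref{eq:hell}.
Lemma~\ref{lem:count} with $J=\{j\}$, $\epsilon=1$, and $s=1/2$ gives
$\E_\theta[K_j]\le2/D^{(1/2)}_{\theta j}(\lam_j)$. All other timesteps
before $N$ use $\lam_\theta$. Thus, by Eq.~\eqref{eq:cost},
\begin{equation}\label{eq:ch}
\Cost_\theta\le c(\lam_\theta)\,\E_\theta[N(\lam_\theta)]
+\sum_{j\ne\theta}\frac{2c(\lam_j)}{D^{(1/2)}_{\theta j}(\lam_j)} .
\end{equation}
The first term is at most $(1+o(1))\ln(1/\delta)/R_\theta$ by
Corollary~\ref{cor:main}, and the second does not depend on $\delta$.
\end{IEEEproof}

Eqs.~\eqref{eq:explicit} and~\eqref{eq:ch} give a finite bound for every
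$\delta$, so the scheme stops almost surely. Since it does not use
knowledge of $\theta$, Theorems~\ref{thm:oracle}(i) and~\ref{thm:ch}
determine the value of the problem.

\begin{corollary}
The infimum of the expected total cost over all strategies with
$p_e\le\delta$ is
\[
(1+o(1))\,\frac{\ln(1/\delta)}{H}\sum_{\theta\in\Hyp}\frac1{R_\theta}.
\]
\end{corollary}

\subsection{The CA-NJ1 Algorithm}
Fix $\tilde\rho\in(1/2,1)$, and let $\lamE$ maximize
$\min_iI_i(\lam)/c(\lam)$ over action distributions. Comparison with the
uniform distribution shows that $I_i(\lamE)>0$ for all $i$. CA-NJ1 acts as
CA-Chernoff when $\max_i\rho_n(i)\ge\tilde\rho$. Otherwise, it explores by
setting $\pol_n=\lamE$. It may return to exploration any number of times.

\begin{theorem}\label{thm:nj}
CA-NJ1 satisfies Eq.~\eqref{eq:goal} and is therefore asymptotically
optimal.
\end{theorem}
\begin{IEEEproof}
The guided timesteps are counted exactly as before, so their expected cost
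is at most the right-hand side of Eq.~\eqref{eq:ch}. At an exploratory
timestep, $\rho_n(\theta)<\tilde\rho$, so
$\sum_{j\ne\theta}Z_{n,j}>1-\tilde\rho$ by Eq.~\eqref{eq:odds}. Also,
$I_\theta^{(1/2)}(\lamE)>0$ by Eq.~\eqref{eq:hell}. By
Lemma~\ref{lem:count} with $J=\Hyp\setminus\{\theta\}$,
$\epsilon=1-\tilde\rho$, and $s=1/2$, the expected cost of exploration is
at most
\[
c(\lamE)\,\frac{\ln\frac1{1-\tilde\rho}+2(1+\ln H)}
{I_\theta^{(1/2)}(\lamE)},
\]
which does not depend on $\delta$.
\end{IEEEproof}

\section{Impact of a Finite Second Moment}
The main result is now proved. The second-moment assumption of
\cite{VCG}, which we have not used, makes the limit in
Eq.~\eqref{eq:limit} quantitative.

\begin{proposition}\label{prop:rate}
Suppose that $\int f_i^a\ln^2(f_i^a/f_j^a)\le\Xi<\infty$ for all $i,j,a$.
Then the oracle, CA-Chernoff, and CA-NJ1 satisfy
\[
\Cost_\theta=\frac{\ln(1/\delta)}{R_\theta}
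+O\big(\sqrt{\ln(1/\delta)}\big).
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

A square-root term is known to occur for the MSPRT when several
alternatives are equally close to the truth \cite{DTV}. Here is an
instance that can be checked directly.

\begin{proposition}\label{prop:example}
Consider one action of unit cost, with $f_0,f_1,f_2$ normal of variance
$1$ and means $0,1,-1$. Then the MSPRT satisfies
\[
\Cost_0\ge\frac{\ln(1/\delta)}{R_0}
+\Omega\big(\sqrt{\ln(1/\delta)}\big).
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:example}.
\end{IEEEproof}
\textit{Remark:} The proof of \cite[Theorem~1]{VCG} quotes an upper bound
whose additive remainder is bounded. Proposition~\ref{prop:example} shows
that such a bound cannot hold in general. The statement of that theorem
asserts only a factor $1+o(1)$ and is unaffected.

\section{Conclusion}
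We proved the asymptotic cost formula of \cite{VCG}, together with the
optimality of CA-Chernoff and CA-NJ1, from one counting lemma and the
classic change of measure. At level $\epsilon=\delta$, the lemma gives the
leading term with its exact constant. At levels $\epsilon=1$ and
$\epsilon=1-\tilde\rho$, it shows that wrong guesses and exploration have
bounded expected cost. Finite KLDs suffice for all of this, and second
moments enter only in the size of the remainder.

\appendices
\section{Proofs Concerning the Remainder}
\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}
For real $u$ and $s\in(0,1)$, Taylor's theorem gives
\[
e^{-su}\le1-su+\tfrac12s^2u^2(1+e^{-u}).
\]
Take $u=\ln(f_\theta^a/f_j^a)$ and integrate against $f_\theta^a$. Since
$f_\theta^ae^{-u}=f_j^a$, the last term contributes at most $s^2\Xi$.
Hence $I_\theta^{(s)}(\lam)\ge I_\theta(\lam)-s\Xi$ for every action
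distribution $\lam$. For small $\delta$, Eq.~\eqref{eq:explicit} with
$s=1/\sqrt{\ln(1/\delta)}$ then yields
\[
c(\lam_\theta)\,\E_\theta[N(\lam_\theta)]\le
\frac{\ln(1/\delta)}{R_\theta}+O\big(\sqrt{\ln(1/\delta)}\big).
\]
The remaining costs are $O(1)$ by the proofs of Theorems~\ref{thm:ch}
and~\ref{thm:nj}. The lower bound is Theorem~\ref{thm:oracle}(i).

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}
Here $\theta=0$, $R_0=1/2$, and $\Cost_0=\E_0[N]<\infty$. With
$S_n\triangleq X_1+\dots+X_n$, we have
$\max\{Z_{n,1},Z_{n,2}\}=e^{|S_n|-n/2}$. Put
$\beta\triangleq2\ln((1-\delta)/\delta)$ and
$k\triangleq\lfloor\beta\rfloor$, and take $\delta$ small enough that
$k\ge4$. The event $G=\{\hat\theta=0\}$ has $\Prob_0(G)\ge1-3\delta$. On
$G$, the stopping rule gives $Z_{N,1}+Z_{N,2}\le\delta/(1-\delta)$, and so
$N\ge\beta+2|S_N|$.

By independence and Kolmogorov's maximal inequality, the event
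\[
U\triangleq\Big\{S_k\ge3\sqrt k,\
\max_{k\le n\le2k}|S_n-S_k|<2\sqrt k\Big\}
\]
has probability at least $p\triangleq\frac34\Prob_0(X_1\ge3)>0$. On
$G\cap U$, either $k\le N\le2k$ and $|S_N|\ge\sqrt k$, or
$N\ge2k+1\ge\beta+k$. In both cases, $N\ge\beta+2\sqrt k$. Therefore,
\[
\E_0[N]\ge(1-3\delta)\beta+2(p-3\delta)\sqrt k .
\]
The claim follows because $(1-3\delta)\beta=2\ln(1/\delta)-o(1)$.

\begin{thebibliography}{99}
\bibitem{Wald} A.~Wald, ``Sequential tests of statistical hypotheses,''
\emph{Ann. Math. Statist.}, vol.~16, no.~2, pp.~117--186, 1945.

\bibitem{Armitage} P.~Armitage, ``Sequential analysis with more than two
alternative hypotheses, and its relation to discriminant function
analysis,'' \emph{J. Roy. Statist. Soc. B}, vol.~12, no.~1, pp.~137--144,
1950.

\bibitem{BV} C.~W. Baum and V.~V. Veeravalli, ``A sequential procedure for
multihypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~6,
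pp.~1994--2007, 1994.

\bibitem{Chernoff} H.~Chernoff, ``Sequential design of experiments,''
\emph{Ann. Math. Statist.}, vol.~30, no.~3, pp.~755--770, 1959.

\bibitem{NAV} S.~Nitinawarat, G.~K. Atia, and V.~V. Veeravalli,
``Controlled sensing for multihypothesis testing,'' \emph{IEEE Trans.
Autom. Control}, vol.~58, no.~10, pp.~2451--2464, 2013.

\bibitem{NJ} M.~Naghshvar and T.~Javidi, ``Active sequential hypothesis
testing,'' \emph{Ann. Statist.}, vol.~41, no.~6, pp.~2703--2738, 2013.

\bibitem{NV} S.~Nitinawarat and V.~V. Veeravalli, ``Controlled sensing for
sequential multihypothesis testing with controlled Markovian observations
and non-uniform control cost,'' \emph{Sequential Anal.}, vol.~34, no.~1,
pp.~1--24, 2015, arXiv:1310.1844.

\bibitem{VCG} G.~Vershinin, A.~Cohen, and O.~Gurewitz, ``On cost-aware
designs for sequential hypothesis testing,'' arXiv:2512.19067, 2025.

\bibitem{KCG} E.~Kaufmann, O.~Capp\'e, and A.~Garivier, ``On the
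complexity of best-arm identification in multi-armed bandit models,''
\emph{J. Mach. Learn. Res.}, vol.~17, no.~1, pp.~1--42, 2016.

\bibitem{MTN} S.~Mukherjee, A.~Tripathy, and R.~Nowak, ``Chernoff sampling
for active testing and extension to active regression,'' in \emph{Proc.
AISTATS}, 2022, arXiv:2012.08073.

\bibitem{LNXR} Z.~Lin, H.~N. Nguyen, J.~Xu, and I.~Ruchkin,
``Finite-sample analysis of elimination in active hypothesis testing,''
arXiv:2605.01039, 2026.

\bibitem{VCG2} G.~Vershinin, A.~Cohen, and O.~Gurewitz, ``Iterative
hypothesis pruning and distribution-based early labeling for sequential
hypothesis testing,'' arXiv:2509.25908, 2025.

\bibitem{Bals} A.~Balsubramani, ``Instance-dependent sequential limits as
an exact information ledger,'' arXiv:2610.42133, 2026.

\bibitem{Walker} S.~Walker, ``New approaches to Bayesian consistency,''
\emph{Ann. Statist.}, vol.~32, no.~5, pp.~2028--2043, 2004.

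\bibitem{DJW} B.~Doerr, D.~Johannsen, and C.~Winzen, ``Multiplicative
drift analysis,'' \emph{Algorithmica}, vol.~64, no.~4, pp.~673--697, 2012,
arXiv:1101.0776.

\bibitem{Lengler} J.~Lengler, ``Drift analysis,'' arXiv:1712.00964, 2017.

\bibitem{DTV} V.~P. Dragalin, A.~G. Tartakovsky, and V.~V. Veeravalli,
``Multihypothesis sequential probability ratio tests. II. Accurate
asymptotic expansions for the expected sample size,'' \emph{IEEE Trans.
Inf. Theory}, vol.~46, no.~4, pp.~1366--1383, 2000.
\end{thebibliography}
\end{document}
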